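# A Short Proof of Two-Stage Sufficiency in Generalized Causal Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensitivity analysis bounds a causal query over all latent-variable models that fit the data and obey a constraint on confounding. The main theorem behind NeuralCSA (Frauen et al., 2024) says that these bounds survive when the latent distribution and an invertible outcome mechanism are fixed in advance at the treatment of interest. In this paper, we prove the theorem by a single substitution: we apply one Markov kernel to all conditional distributions of the confounder. Our proof (i) uses no optimizing sequence, (ii) solves no equation for the remaining treatments, and (iii) obtains all sensitivity constraints at once. It covers arbitrary treatments, outcome dimensions, and queries. Like the original proof, it counts independent noise as part of the latent variable. We show that the theorem implies this convention, so the convention costs no generality and cannot be omitted.

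## 1 Introduction

Under unobserved confounding, observational data determine a causal effect only up to a set of values. Sensitivity models narrow this set by limiting the dependence between the confounder and the treatment. Examples are the marginal sensitivity model (MSM) (Tan, 2006), $f$-sensitivity models (Jin et al., 2022), and the model of Rosenbaum (1987).

Frauen et al. (2024) study such constraints jointly as *generalized treatment sensitivity models* (GTSMs) and compute bounds in two stages. Stage 1 represents the observed outcome as an invertible function $f$ of a latent variable. Stage 2 keeps $f$ fixed and shifts the latent distribution. Their Theorem 1 asserts that this restricted search gives the sharp bounds.

We derive that theorem from the factorization
$$K=f\,(f^{-1}K),$$
where $K$ is the outcome mechanism of an arbitrary model. The factor $f^{-1}K$ is absorbed into the confounder, and the factor $f$ remains as the new outcome mechanism.

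Our **contributions** are: (1) We give a short, complete proof of the theorem, with the same argument for both bounds. (2) We show that a convention on noise, which the original proof uses and the original statement leaves implicit, is necessary.

## 2 Related work

**Potential outcomes as confounders:** Letting treatment selection depend directly on a potential outcome is a classical device (Robins et al., 2000; Tan, 2006). For the MSM, Frauen et al. (2023, Appendix C.1) show that the latent and potential-outcome formulations are equivalent. Jin et al. (2023, Lemma B.1) prove sharpness by taking $U=Y(1)$ and leaving the other arm unconfounded. Jin et al. (2022, Lemma 1 and Proposition 5) combine $U=Y(1)$ with the data-processing inequality for $f$-sensitivity models. We use these ideas, but none of these model-specific results. Applying one kernel to a whole family of distributions is garbling in the sense of Blackwell (1953).

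**General sensitivity models:** The only proof for general GTSMs that we know is that of Frauen et al. (2024, Appendix B.3). Later work builds on their framework (Javurek et al., 2026). Our change of variables is the kernel form of theirs, and their proof also matches potential outcome distributions along its optimizing sequence.

The simplification lies in what is transformed. They transform the *mixture* $\mathbb P(U\mid x)$ and must then reconstruct a full distribution around it. We transform its *components* $\mathbb P(U\mid x,a')$, which removes the reconstruction (Table 1).

*Table 1: The two proofs, for a target pair $(x,a)$.*

| Task | Frauen et al. (2024) | This paper |
|---|---|---|
| Reaching the bounds | Optimizing sequence and a limit | Equality of two sets |
| Latent distributions at $a'\ne a$ | Chosen to solve a mixture equation; solvability is asserted | Same formula as at $a$ |
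| Outcomes at $a'\ne a$ | Further maps $f^\ast_{x,a'}$; fit to the data is asserted | The observed distribution |
| Sensitivity constraints | Checked at $(x,a)$ only | Obtained at all pairs at once |

## 3 Mathematical background

**Notation:** All variables take values in Borel subsets of Euclidean spaces, and we identify a distribution on such a subset with the corresponding distribution on the ambient space. For a Markov kernel $T$ and a distribution $\nu$, we write $T\nu=\int T(s)\,\nu(\mathrm ds)$. A measurable map $t$ is identified with the kernel $s\mapsto\delta_{t(s)}$, so $t\nu$ is a push-forward. Kernels compose associatively and commute with mixtures. The uniform distribution on $[0,1]$ is $\lambda$.

We use one textbook fact, the general form of inverse transform sampling.

**Randomization** (Kallenberg, 2002, Lemma 3.22). *For every Markov kernel $T$ from a measurable space $S$ to a Borel space $S'$, there is a measurable $t\colon S\times[0,1]\to S'$ such that $t(s,E)\sim T(s)$ for all $s$, where $E\sim\lambda$.*

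In particular, $T\nu=t(\nu\otimes\lambda)$ for every $\nu$.

### 3.1 Problem setup

**Data generating process:** We observe covariates $X$, a treatment $A$, and an outcome $Y\in\mathcal Y\subseteq\mathbb R^{d_y}$, with distribution $\mathbb P_{\rm obs}$. The confounder $U$ is unobserved and may have any finite dimension. Since the theorem concerns a single pair $(x,a)$, conditional distributions are always specified versions. A *full distribution* $\mathbb P=(\mu,K)$ extends $\mathbb P_{\rm obs}(X,A)$ by two kernels,
$$\mu_{x,a}=\mathbb P(U\mid x,a),\qquad K_{x,a}(u)=\mathbb P(Y\mid x,u,a).$$
We call $\mu$ the *latent family* and write $\mu_x=\int\mu_{x,a}\,\mathbb P_{\rm obs}(\mathrm da\mid x)$ for $\mathbb P(U\mid x)$. The full distribution fits the data if
$$K_{x,a}\,\mu_{x,a}=\mathbb P_{\rm obs}(Y\mid x,a)\quad\text{for all }x,a.\tag{1}$$

**Assumption 1.** *The potential outcomes satisfy $Y=Y(A)$, and for all $x,a$ we have $\mathbb P(a\mid x)>0$ and $Y(a)\perp\!\!\!\perp A\mid X,U$.*

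Under Assumption 1, conditioning on $U$ gives
$$\mathbb P(Y(a)\mid x)=K_{x,a}\,\mu_x.\tag{2}$$
Conversely, every pair $(\mu,K)$ carries such potential outcomes. Randomize $K$ to a function $h$, draw $E\sim\lambda$ independently of $(X,U,A)$, and put $Y(a)=h(X,U,a,E)$ and $Y=Y(A)$. Positivity concerns only $\mathbb P_{\rm obs}$.

**Causal queries:** A query is $Q(x,a,\mathbb P)=\mathcal F(\mathbb P(Y(a)\mid x))$ for a real-valued functional $\mathcal F$. We require no regularity of $\mathcal F$.

### 3.2 Causal sensitivity analysis

A sensitivity model $\mathcal M$ is a family of full distributions satisfying Eq. (1).

**Task:** We seek the sharp bounds
$$Q^+_{\mathcal M}(x,a)=\sup_{\mathbb P\in\mathcal M}Q(x,a,\mathbb P),\qquad Q^-_{\mathcal M}(x,a)=\inf_{\mathbb P\in\mathcal M}Q(x,a,\mathbb P).$$

## 4 Generalized treatment sensitivity models

We recall two definitions of Frauen et al. (2024) in our notation.

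**Definition 1 (GTSM).** *Given functionals $\mathcal D_{x,a}$ and $\Gamma\ge0$, a latent family $\mu$ is admissible if $\mathcal D_{x,a}(\mu_x,\mu_{x,a})\le\Gamma$ for all $x,a$. The GTSM consists of all $(\mu,K)$ that satisfy Eq. (1) and have admissible $\mu$.*

**Definition 2 (Transformation-invariance).** *A GTSM is transformation-invariant if $\mathcal D_{x,a}(t\mu_x,t\mu_{x,a})\le\mathcal D_{x,a}(\mu_x,\mu_{x,a})$ for all $\mu,x,a$ and every measurable map $t$ between latent spaces.*

**Exogenous noise:** Step 1 of the original proof absorbs the outcome noise into $U$, and Step 2 uses that the enlarged model still belongs to $\mathcal M$. We adopt the same convention and state it explicitly:

> **(N)** If $(\mu_{x,a})_{x,a}$ is admissible, then so is $(\mu_{x,a}\otimes\lambda)_{x,a}$.

This is automatic for the MSM, $f$-sensitivity models, and Rosenbaum's model. They constrain the values or averages of functions of $\mathbb P(a\mid x,U)$, which appending independent noise to $U$ leaves unchanged. Section 5.2 shows that (N) is necessary in general.

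**Lemma 1.** *In a transformation-invariant GTSM with convention (N), if $\mu$ is admissible and $T$ is a Markov kernel between latent spaces, then $T\mu=(T\mu_{x,a})_{x,a}$ is admissible.*

## 5 Sufficiency of the two-stage procedure

We first state the theorem (Sec. 5.1) and then examine the noise convention (Sec. 5.2). All proofs are in Appendix A.

### 5.1 Theoretical guarantees

**Theorem 1** (Frauen et al., 2024, Theorem 1). *Let $\mathcal M$ be a transformation-invariant GTSM with convention (N), and let Assumption 1 hold. Fix $x$, $a$, a distribution $\varphi$ on $\mathbb R^{d_y}$, and a measurable bijection $f\colon\mathbb R^{d_y}\to\mathcal Y$ with measurable inverse, such that $f\varphi=\mathbb P_{\rm obs}(Y\mid x,a)$. Put*
$$\mathcal P^\ast=\{(\mu,K)\in\mathcal M:\ \mu_{x,a}=\varphi,\ K_{x,a}=f\}.$$
*Then $\mathcal M$ and $\mathcal P^\ast$ induce the same set of distributions $\mathbb P(Y(a)\mid x)$. In particular, for every query,*
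$$Q^+_{\mathcal M}(x,a)=\sup_{\mathbb P^\ast\in\mathcal P^\ast}Q(x,a,\mathbb P^\ast),\qquad Q^-_{\mathcal M}(x,a)=\inf_{\mathbb P^\ast\in\mathcal P^\ast}Q(x,a,\mathbb P^\ast).\tag{3}$$

In the original notation, $\varphi=\mathbb P^\ast(U\mid x,a)$ and $f=f^\ast_{x,a}$.

**Intuition:** Given $X=x$, take $U^\ast=f^{-1}(Y(a))$ as the confounder. Then $Y(a)=f(U^\ast)$, so the query is unchanged. Among units with $A=a$, we have $U^\ast=f^{-1}(Y)$, whose distribution is $\varphi$. Finally, $U^\ast$ is generated from $U$ without reference to the treatment received, so it obeys the sensitivity constraints.

### 5.2 Necessity of the noise convention

The next result is not used to prove Theorem 1. It shows that every sensitivity constraint for which the theorem holds in general satisfies (N).

**Proposition 1.** *(i) Fix $\mathbb P_{\rm obs}(X,A)$, the functionals $\mathcal D_{x,a}$, and $\Gamma$. Suppose Eq. (3) holds for all outcome spaces, observed outcome distributions, queries, and choices of $(x,a,\varphi,f)$ as in Theorem 1. Then (N) holds.*

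*(ii) Without (N), Eq. (3) can fail for a transformation-invariant GTSM, even with a binary treatment, a Gaussian outcome, and nonempty $\mathcal P^\ast$.*

**Conclusion.** Two-stage sufficiency follows by moving the kernel $f^{-1}K_{x,a}$ from the outcome mechanism into the confounder. The only property of the sensitivity constraint that this uses is closure under Markov kernels.

## References

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

D. Frauen, V. Melnychuk, and S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023. arXiv:2305.16988.

D. Frauen, F. Imrie, A. Curth, V. Melnychuk, S. Feuerriegel, and M. van der Schaar. A neural framework for generalized causal sensitivity analysis. *ICLR*, 2024. arXiv:2311.16026.

E. Javurek, D. Frauen, M. Brockschmidt, J. Schweisthal, and S. Feuerriegel. Amortizing causal sensitivity analysis via prior data-fitted networks. arXiv:2605.10590, 2026.

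Y. Jin, Z. Ren, and Z. Zhou. Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373, 2022.

Y. Jin, Z. Ren, and E. J. Candès. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *PNAS*, 120(6), 2023. arXiv:2111.12161.

O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

J. M. Robins, A. Rotnitzky, and D. O. Scharfstein. Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer, 2000.

P. R. Rosenbaum. Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 74(1):13–26, 1987.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101(476):1619–1637, 2006.

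## Appendix A: Proofs

### A.1 Proof of Lemma 1

Randomization gives a single map $t$ with $T\mu_{x,a}=t(\mu_{x,a}\otimes\lambda)$ for all $x,a$. Appending $\lambda$ preserves admissibility by (N), and applying $t$ preserves it by Definition 2. ∎

### A.2 Proof of Theorem 1

Since $\mathcal P^\ast\subseteq\mathcal M$, it suffices to match each $\mathbb P=(\mu,K)\in\mathcal M$ with a member of $\mathcal P^\ast$. Let $T=f^{-1}K_{x,a}$ and $\mathbb P^\ast=(T\mu,K^\ast)$, where
$$K^\ast_{x,a}=f,\qquad K^\ast_{x',a'}(u)=\mathbb P_{\rm obs}(Y\mid x',a')\quad\text{for }(x',a')\neq(x,a).$$
The family $T\mu$ is admissible by Lemma 1. By Eq. (1) for $\mathbb P$,
$$T\mu_{x,a}=f^{-1}\,\mathbb P_{\rm obs}(Y\mid x,a)=\varphi.$$
Thus $\mathbb P^\ast$ satisfies Eq. (1) at $(x,a)$, and it does so at every other pair by the definition of $K^\ast$. Hence $\mathbb P^\ast\in\mathcal P^\ast$. By Eq. (2),
$$\mathbb P^\ast(Y(a)\mid x)=f\,T\mu_x=K_{x,a}\,\mu_x=\mathbb P(Y(a)\mid x).\qquad∎$$

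### A.3 Proof of Proposition 1

**(i)** Let $\mu$ be an admissible family on $\mathbb R^k$, and fix $(x,a)$. Take $\mathcal Y=\mathbb R^{k+1}$ and, for all $x',a'$,
$$K_{x',a'}(u)=\delta_u\otimes\lambda,\qquad \mathbb P_{\rm obs}(Y\mid x',a')=\mu_{x',a'}\otimes\lambda.$$
Choose $f=\mathrm{id}$, $\varphi=\mu_{x,a}\otimes\lambda$, and $\mathcal F(\nu)=\mathbf 1\{\nu=\mu_x\otimes\lambda\}$. Then $(\mu,K)\in\mathcal M$ has query value $1$.

Since $\mathcal F$ takes only the values $0$ and $1$, Eq. (3) yields some $(\mu^\ast,K^\ast)\in\mathcal P^\ast$ with query value $1$. This means $\mu^\ast_x=\mu_x\otimes\lambda$, while $\mu^\ast_{x,a}=\varphi$. Admissibility of $\mu^\ast$ gives
$$\mathcal D_{x,a}(\mu_x\otimes\lambda,\ \mu_{x,a}\otimes\lambda)\le\Gamma.$$
As $(x,a)$ was arbitrary, (N) follows.

**(ii)** Take no covariates, $A\sim\mathrm{Bernoulli}(1/2)$, and $\mathbb P_{\rm obs}(Y\mid a)=\mathcal N(0,1)$ for both treatments. Write $\mu_0,\mu_1$ for the latent family and $\bar\mu=(\mu_0+\mu_1)/2$ for its mixture. Let $\Gamma=0$. Set $\mathcal D_a(\alpha,\beta)=0$ if $\alpha=\beta$ or if both distributions have finite support, and set it to $1$ otherwise. Measurable maps preserve both conditions, so this GTSM is transformation-invariant. Consider the query $\mathbb P(Y(1)>0)$.

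With $f=\mathrm{id}$ and $\varphi=\mathcal N(0,1)$, the constraint at $a=1$ forces $\bar\mu=\varphi$ throughout $\mathcal P^\ast$. The query therefore equals $1/2$ on $\mathcal P^\ast$. This set is nonempty, since we may take $\mu_0=\mu_1=\varphi$ and $K_0=K_1=\mathrm{id}$.

Now take $\mu_1=\mathrm{Bernoulli}(1/2)$ and $\mu_0=\mathrm{Bernoulli}(3/4)$. Let $K_1(u)$ be the distribution of $(2u-1)|Z|$ for $Z\sim\mathcal N(0,1)$, and let $K_0(u)=\mathcal N(0,1)$. This full distribution belongs to $\mathcal M$, and its query value is $\bar\mu(\{1\})=5/8>1/2$. ∎

**Continuous confounders:** The failure in (ii) is not confined to discrete $U$. Keep the same treatment distribution and $\Gamma=0$. Let $\mu_1=\lambda$, and let $\mu_0$ have density $2u$ on $[0,1]$, so that $\bar\mu$ has density $u+1/2$. Set $\mathcal D_a=0$ on all pairs $(t\bar\mu,t\mu_a)$ with $t$ measurable, and $\mathcal D_a=1$ elsewhere. This GTSM is transformation-invariant, and $\mu$ is admissible.

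If (N) held, some $t=(t_1,t_2)$ would satisfy $t\lambda=\lambda\otimes\lambda$ and $t\bar\mu=\bar\mu\otimes\lambda$. For $U\sim\lambda$, the variable $t_1(U)$ would be uniform, with
$$\mathbb E[(U+\tfrac12)\,t_1(U)]=\mathbb E[(U+\tfrac12)\,U].$$
Hence $\mathbb E[U\,t_1(U)]=1/3$ and $\mathbb E[(U-t_1(U))^2]=0$. The uniform variable $t_2(U)$ would then be independent of $U$, which is impossible. Thus (N) fails, and the construction in (i) gives a counterexample to Eq. (3).
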